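# Distributed Submodular Maximization: One Greedy Recurrence Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

GreeDi, the two-round protocol of Mirzasoleiman, Karbasi, Sarkar and Krause, maximizes a monotone submodular function over data held by $m$ machines. Its main guarantee is that, for every partition of the data, selecting $\kappa$ elements recovers a fraction $(1-e^{-\kappa/k})/\min(m,k)$ of the best value of $k$ elements. We prove this in one paragraph from the definition of submodularity, without quoting any approximation theorem. The observation is that the total value of the machines holding the optimum obeys the recurrence of a single greedy run. We then derive the guarantees for dense and for sampled data from one union bound, which also saves a factor of 8 in the sample size. Finally, we show that the same method gives the worst-case ratio $\sqrt{\min(m,k)/2}$ for $\kappa=k$, up to lower-order terms, whenever $\min(m,k)$ divides $k$.

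## 1 Introduction

Choosing cluster exemplars, an active set for a Gaussian process, or a summary of a corpus often amounts to maximizing a submodular function over small sets. On one machine the greedy algorithm does this well (Nemhauser et al., 1978). When the data are spread over many machines, exact greedy selection needs a synchronization after every choice.

Mirzasoleiman et al. (2014), henceforth MKSK, avoid this with GreeDi. Each machine runs the greedy algorithm locally, and one more greedy run is applied to the merged outputs. Their analysis has several layers. They introduce an intractable protocol with exact local optima, bound its loss by $m$ and by $k$ in two lemmas, and pass to GreeDi by quoting the classical greedy theorem. Three further lemmas treat data with geometric structure.

In this paper we analyze GreeDi directly. In particular:

- We prove the main guarantee (MKSK, Theorem 4) at full strength with one recurrence. The proof has no auxiliary protocol, no local optima, no separate arguments for $m$ and $k$, and no cited theorem.
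- We prove the guarantees for geometric structure and for large samples (their Theorems 8 and 9) with one union bound.
- We give a short proof of the known square-root guarantee and find its leading constant.
- We recover their results for hereditary constraints (their Theorems 12–14).

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 state the results, and Section 6 concludes. The proofs are in the appendix. The proof of the main theorem consists of inequality (1) and Appendix A.1.

## 2 Background and Related Work

### 2.1 Centralized Submodular Maximization

Nemhauser et al. (1978) proved the $1-1/e$ guarantee by showing that each greedy step closes a $1/k$ fraction of the gap to the optimum. The same argument gives $1-e^{-\kappa/k}$ after $\kappa$ steps (see Krause and Golovin, 2014). The recurrence we use is theirs, applied to a sum over machines.

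For $m=1$ the main theorem of MKSK is this classical theorem, so every self-contained proof must also establish it. Our proof has the same steps as the classical one, followed by the remark that a sum of $r$ numbers is at most $r$ times the largest. The original proof is short once the classical theorem is granted. What we gain is that the separate reduction to that theorem disappears.

### 2.2 Distributed Algorithms

For random partitions, Barbosa et al. (2015) and Mirrokni and Zadimoghaddam (2015) obtained constant factors in expectation. Those results concern a different hypothesis and do not imply a bound for every partition.

For arbitrary partitions, Barbosa et al. (2015, Appendices A and B) showed that the worst-case loss has order $\sqrt k$ when there are enough machines. MKSK credit the order $\sqrt{\min(m,k)}$ to Mirzasoleiman et al. (2015). Bounds on the order of growth do not by themselves give the stated constant for small $m$, or its dependence on $\kappa$.

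The work of Barbosa et al. is the closest to ours. To our recollection, their upper bound already compares the optimum with a union of greedy prefixes, as we do. Our example in Appendix A.2 refines their construction by using shared blocks of graded sizes. We have not found the leading constant of Theorem 2 in the literature.

For geometric data, the plan of finding a near copy of the optimum on one machine is due to MKSK. We carry it out with random colors, an idea borrowed from color-coding (Alon et al., 1995).

## 3 Submodular Maximization

### 3.1 Greedy Submodular Maximization

Let $V$ be a finite set, and write $A+v$ for $A\cup\{v\}$. A function $f:2^V\to\mathbb R_{\ge0}$ is *submodular* if
$$f(A'+v)-f(A')\le f(A+v)-f(A)\qquad\text{for } A\subseteq A' \text{ and } v\notin A'.$$
It is *monotone* if $f(A)\le f(A')$ for $A\subseteq A'$. Outside Section 5, $f$ has both properties. We do not assume $f(\emptyset)=0$.

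A *greedy run* on $X\subseteq V$ starts at $S^0=\emptyset$. It forms $S^{t+1}$ by adding an element $v\in X\setminus S^t$ that maximizes $f(S^t+v)$. Ties are broken arbitrarily, and $S^{t+1}=S^t$ if no element is left. We use one property of such a run:
$$f(A+v)-f(A)\;\le\; f(S^{t+1})-f(S^t)\qquad\text{for all } v\in X \text{ and } A\supseteq S^t. \tag{1}$$
If $v\in A$, the left side is zero and the right side is nonnegative. Otherwise the left side is at most $f(S^t+v)-f(S^t)$ by submodularity, and $v$ was a candidate at step $t+1$.

### 3.2 Distributed Submodular Maximization

Let $m,k,\kappa$ be positive integers, and let $V_1,\dots,V_m$ be a partition of $V$. GreeDi proceeds as follows.

1. Machine $i$ makes a greedy run $S_i^0,\dots,S_i^\kappa$ on $V_i$.
2. A greedy run $H^0,\dots,H^\kappa$ is made on $B=\bigcup_i S_i^\kappa$.
3. The best of $S_1^\kappa,\dots,S_m^\kappa,H^\kappa$ is returned.

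We write $M$ for the value returned. Unless stated otherwise, $O$ is a nonempty set maximizing $f$ among sets of at most $k$ elements.

## 4 The Guarantees of GreeDi

### 4.1 Arbitrary Partitions

**Theorem 1 (Main theorem).** *Let $W$ be a nonempty set of at most $k$ elements that meets exactly $r$ of the parts $V_i$. Then*
$$M\ \ge\ \frac{1-e^{-\kappa/k}}{r}\,f(W).$$
*In particular, for every partition,*
$$M\ \ge\ \frac{1-e^{-\kappa/k}}{\min(m,k)}\,f(O).$$

The second inequality is Theorem 4 of MKSK, who state it for $\kappa\ge k$. The first, with $r=1$, is what we need for geometric data.

### 4.2 The Effect of the Second Round

Theorem 1 uses only the first round. Applying (1) to the second round as well gives a square-root bound.

**Theorem 2.** *Let $\kappa=k$, let $\mu=\min(m,k)\ge2$, and put $x=\sqrt{\mu/2}$. For every partition,*
$$f(O)\le(1+2x)\,M\qquad\text{and}\qquad f(O)\le\big(1+\sqrt x\big)^2M.$$
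*If $\mu$ divides $k$, there are a coverage function and a partition for which $f(O)\ge(x-\tfrac12)M>0$ under every tie-breaking rule.*

So the worst-case ratio is $\sqrt{\mu/2}+O(\mu^{1/4})$ whenever $\mu$ divides $k$. This includes all $m\ge k$.

### 4.3 Performance on Datasets with Geometric Structure

Let $d$ be a metric. The function $f$ is *$\lambda$-Lipschitz* if
$$|f(\{u_1,\dots,u_\ell\})-f(\{w_1,\dots,w_\ell\})|\le\lambda\sum_{c=1}^{\ell} d(u_c,w_c)$$
for any two lists, each consisting of $\ell$ distinct points. Put $N_\alpha(o)=\{v\in V:d(v,o)\le\alpha\}$. A *random partition* sends each element to an independent, uniformly chosen machine. Logarithms are natural, and $0<\delta<1$.

**Theorem 3.** *Let $f$ be $\lambda$-Lipschitz and let the partition be random. Suppose that $|N_\alpha(o)|\ge km\log(k/\delta^{1/m})$ for every $o\in O$. Then, with probability at least $1-\delta$,*
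$$M\ge(1-e^{-\kappa/k})\big(f(O)-\lambda\alpha k\big).$$

This is Theorem 8 of MKSK. Their proof extracts disjoint subsets of the neighborhoods and multiplies failure probabilities over the machines. The last step needs a correlation argument, because the contents of different machines are dependent. Our proof needs neither step.

### 4.4 Performance on Very Large Datasets

Now let $f$ be defined on the finite subsets of a metric space $\mathcal V$. Let $V$ consist of $n$ i.i.d. points of $\mathcal V$, almost surely distinct. Let $O\subseteq\mathcal V$ be a fixed nonempty set of at most $k$ points, such as the optimum over $\mathcal V$.

Assume that for each $o\in O$ and each $\alpha\le\alpha^*$, a sample point lies within distance $\alpha$ of $o$ with probability at least $\beta g(\alpha)$. This holds in the setting of MKSK, where $\beta$ bounds the density from below and $g(\alpha)$ bounds the volume of a ball from below.

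**Theorem 4.** *Let $f$ be $\lambda$-Lipschitz, and let the partition be random and independent of the sample. If $\varepsilon/(\lambda k)\le\alpha^*$ and*
$$n\ \ge\ \frac{km\log(k/\delta^{1/m})}{\beta\, g\big(\varepsilon/(\lambda k)\big)},$$
*then $M\ge(1-e^{-\kappa/k})(f(O)-\varepsilon)$ with probability at least $1-\delta$.*

Theorem 9 of MKSK asks for eight times as many points, and its proof assumes that $\delta$ is small.

## 5 Non-Monotone Functions and General Constraints

Let $f$ be nonnegative and submodular, but not necessarily monotone. Let $\zeta$ be a family of feasible sets that is closed under taking subsets, and let $\rho\ge1$ be the largest size of a feasible set. Let $O$ be an optimal feasible set.

Replace each greedy run in GreeDi by an algorithm that returns a feasible subset of its input, with at least $\tau$ times the value of the best such subset. Call $\zeta$ *locally replaceable* with parameter $\alpha$ if moving each point of $O$ by at most $\alpha$, to distinct points, always gives a feasible set.

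**Theorem 5.**

*(a) For every partition, $M\ge\tau f(O)/\min(m,\rho)$.*

*(b) Assume the hypotheses of Theorem 3 with $\rho$ in place of $k$, and let $\zeta$ be locally replaceable with parameter $\alpha$. Then $M\ge\tau(f(O)-\lambda\alpha\rho)$ with probability at least $1-\delta$.*

*(c) Assume the hypotheses of Theorem 4 with $\rho$ in place of $k$, and let $\zeta$ be locally replaceable with parameter $\alpha^*$. Then $M\ge\tau(f(O)-\varepsilon)$ with probability at least $1-\delta$.*

These statements give Theorems 12–14 of MKSK. Part (a) is their argument with its two cases merged. With $\tau=1$ it also gives the guarantee for their intractable protocol.

## 6 Conclusion

The main guarantee for GreeDi is the classical greedy recurrence, applied to the total value of the machines that hold the optimum. The geometric guarantees need one additional union bound, and the square-root guarantee needs one average over time. We have not treated the variant of MKSK in which a decomposable objective is estimated from local data.

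## Appendix A. Proofs

### A.1 Proof of Theorem 1

Number the machines so that $W\subseteq V_1\cup\dots\cup V_r$, and put
$$a_t=f(S_1^t)+\dots+f(S_r^t).$$
Fix $t<\kappa$. Starting from $\emptyset$, insert the elements of $S_1^t,\dots,S_r^t$, each set in the order in which it was chosen. By (1), each element adds at most what it added on its own machine. The value reached is therefore at most $a_t-(r-1)f(\emptyset)\le a_t$.

Next insert the elements of $W$. By (1), an element of $W\cap V_i$ adds at most $f(S_i^{t+1})-f(S_i^t)\le a_{t+1}-a_t$. The final set contains $W$, so
$$f(W)\le a_t+k\,(a_{t+1}-a_t),\qquad\text{that is,}\qquad f(W)-a_{t+1}\le\Big(1-\frac1k\Big)\big(f(W)-a_t\big).$$
Since $a_0\ge0$, iterating gives $f(W)-a_\kappa\le e^{-\kappa/k}f(W)$. Hence
$$rM\ \ge\ a_\kappa\ \ge\ (1-e^{-\kappa/k})f(W).$$
For $W=O$ we have $r\le\min(m,k)$. ∎

### A.2 Proof of Theorem 2

**First bound.** Let $g_s=f(H^s)-f(H^{s-1})$. By (1), $g_1\ge\dots\ge g_k\ge0$, so $g_s\le M/s$. Let $i(o)$ be the machine holding $o$.

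Fix $t<k$ and start from $H^k$. Insert the sets $S_i^t$ of the machines that meet $O$. These contain at most $\mu t$ elements, all in $B$, and each adds at most $g_k$ by (1). Then insert $O$. By (1) again,
$$f(O)\le M+\mu t\,g_k+\sum_{o\in O}\big(f(S_{i(o)}^{t+1})-f(S_{i(o)}^t)\big).$$
Let $T=\lceil k/x\rceil$, which is at most $k$ because $x\ge1$. Put $L=\max_i f(S_i^T)$. Average the inequality over $t=0,\dots,T-1$. The last sum telescopes, and $\mu(T-1)/2\le xk$, so
$$f(O)\le M+xk\,g_k+\frac kT\,L. \tag{2}$$
Since $kg_k\le M$, $k/T\le x$ and $L\le M$, we obtain $f(O)\le(1+2x)M$.

**Second bound.** Let $s=\lceil k/\sqrt x\,\rceil$, so that $1\le s\le k$. Inserting $S_i^T\subseteq B$ into $H^{s-1}$ and using (1) gives
$$L\le f(H^{s-1})+Tg_s.$$
Moreover, $f(H^{s-1})\le M-(k-s+1)g_k$. Substituting both into (2) yields
$$f(O)\le(1+x)M+x(s-1)g_k+kg_s.$$
We have $s-1\le k/\sqrt x\le s$, $g_k\le M/k$ and $g_s\le M/s$. So each of the last two terms is at most $\sqrt x\,M$, and $f(O)\le(1+\sqrt x)^2M$.

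**The example.** Let $b=k/\mu$ and $R=\lceil2x\rceil$. The elements of $V$ are finite sets, and $f$ is the size of their union. For $1\le j\le b$ and $1\le p\le R$, take pairwise disjoint blocks $C_{j,p}$ of size $p$. For $1\le i\le\mu$, take distinct points $z_{i,j,p}$ outside the blocks. Machine $i\le\mu$ holds:

- the *targets* $\{z_{i,j,1},\dots,z_{i,j,R}\}$, one for each $j$;
- the *decoys* $C_{j,p}\cup\{z_{i,j,p}\}$, one for each pair $(j,p)$.

In addition, each of the $m$ machines holds $k$ singletons of new points. The $k$ targets are disjoint, so $f(O)\ge kR$.

No machine ever selects a target. To see this, consider a step before which the machine has selected no target, and a target with $u$ uncovered points. If $u\ge1$, one of these points has index $p\ge u$. Its decoy is still available and has gain $p+1>u$, because the decoys of one machine are pairwise disjoint. If $u=0$, an unused singleton has gain $1$. In both cases the target is not the greedy choice.

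Thus every element of $B$ covers exactly one point outside the blocks, and $M\le k+bR(R+1)/2$. Using $2\mu=4x^2$ and $2x\le R\le2x+1$, we get
$$\frac{M}{f(O)}\le\frac1R+\frac{R+1}{4x^2}\le\frac{2x+1}{2x^2}\le\frac1{x-1/2}.\qquad∎$$

### A.3 Proof of Theorems 3 and 4

One lemma covers both theorems, since a fixed dataset is a special case of independent random points.

**Lemma 6.** *Let $V$ consist of independent random points $v_1,\dots,v_n$, almost surely distinct, and let the partition be random and independent of them. Let $o_1,\dots,o_\ell$ be fixed points, where $1\le\ell\le k$, and suppose that*
$$\mathbb E|N_\alpha(o_c)|\ \ge\ km\log(k/\delta^{1/m})\ =\ k\log(k^m/\delta)\qquad\text{for every } c.$$
*Then, with probability at least $1-\delta$, some machine holds distinct points $w_1,\dots,w_\ell$ with $d(w_c,o_c)\le\alpha$ for every $c$.*

*Proof.* Give each point an independent uniform color in $\{1,\dots,k\}$. Say that machine $j$ *serves* $c$ if it holds a point of color $c$ in $N_\alpha(o_c)$. Points of different colors are distinct, so it suffices that some machine serves every $c\le\ell$.

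If no machine does, there is a map $\varphi:\{1,\dots,m\}\to\{1,\dots,\ell\}$ such that no machine $j$ serves $\varphi(j)$. Fix a map $\varphi$. Let $E_u$ be the event that, for some $j$, the point $v_u$ is on machine $j$, has color $\varphi(j)$, and lies in $N_\alpha(o_{\varphi(j)})$. These alternatives are mutually exclusive for different $j$, so
$$\sum_{u=1}^n\Pr(E_u)=\frac1{mk}\sum_{j=1}^m\mathbb E|N_\alpha(o_{\varphi(j)})|\ \ge\ \log(k^m/\delta).$$
The events $E_u$ are independent, since each depends only on the position, machine and color of one point. Hence the probability that no machine $j$ serves $\varphi(j)$ is
$$\prod_u\big(1-\Pr(E_u)\big)\le \exp\Big(-\sum_u\Pr(E_u)\Big)\le\frac{\delta}{k^m}.$$
A union bound over the at most $k^m$ maps finishes the proof. ∎

Apply the lemma to $O=\{o_1,\dots,o_\ell\}$. Its hypothesis is assumed in Theorem 3. In Theorem 4 it holds with $\alpha=\varepsilon/(\lambda k)$, because $\mathbb E|N_\alpha(o_c)|\ge n\beta g(\alpha)$.

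With probability at least $1-\delta$, one machine therefore holds a set $W=\{w_1,\dots,w_\ell\}$ as in the lemma. The Lipschitz condition gives $f(W)\ge f(O)-\lambda\alpha k$. Theorem 1 with $r=1$ now proves both theorems. ∎

### A.4 Proof of Theorem 5

If a feasible set $W$ lies on one machine, then $M\ge\tau f(W)$. This settles all three parts when $O=\emptyset$, so assume $O\ne\emptyset$.

(a) At most $\min(m,\rho)$ of the sets $O\cap V_i$ are nonempty, and each is feasible. They are disjoint, so submodularity and $f(\emptyset)\ge0$ give
$$\tau f(O)\le\sum_{i:\,O\cap V_i\ne\emptyset}\tau f(O\cap V_i)\le\min(m,\rho)\,M.$$

(b), (c) Apply Lemma 6 with $\rho$ in place of $k$, taking $\alpha=\varepsilon/(\lambda\rho)\le\alpha^*$ in (c). With probability at least $1-\delta$, one machine holds a set $W$ obtained by moving each point of $O$ by at most $\alpha$. This set is feasible by local replaceability, and $f(W)\ge f(O)-\lambda\alpha\rho$ by the Lipschitz condition. Hence $M\ge\tau(f(O)-\lambda\alpha\rho)$. ∎

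## References

N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

R. Barbosa, A. Ene, H. L. Nguyen and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, 2015. arXiv:1502.02606.

A. Krause and D. Golovin. Submodular function maximization. In *Tractability: Practical Approaches to Hard Problems*. Cambridge University Press, 2014.

V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015. arXiv:1506.06715.

B. Mirzasoleiman, A. Karbasi, A. Badanidiyuru and A. Krause. Distributed submodular cover: Succinctly summarizing massive data. In *NIPS*, 2015.

B. Mirzasoleiman, A. Karbasi, R. Sarkar and A. Krause. Distributed submodular maximization. arXiv:1411.0541, 2014. Theorem numbers refer to the revised version.

G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.
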